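# Eigenvalues of Random Fourier Features for Asymmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features for asymmetric kernels (AsK-RFFs) approximate every entry of a Gram matrix with a number $M$ of features that is logarithmic in the diameter of the data. We ask how many features are needed to reproduce the eigenvalues. Our data are the lattice points of a dilated symmetric convex body $L\Omega\subset\mathbb R^d$, and $M$ exceeds a fixed polynomial in $L$. The Shift-Gaussian and Cosh-Gaussian kernels have Gram matrices with real spectra. We prove that AsK-RFFs recover their eigenvalue distribution exactly when $M\ge e^{(2w-o(1))L}$, where $w$ is the width of $\Omega$ measured by the skewness vector of the kernel. Below this exponent, a positive fraction of the computed eigenvalues stays away from the real axis. For general rapidly decaying kernels, we identify the limiting distribution when $M$ is subexponential, and in one dimension at every exponential rate. These results come from a deterministic equivalent for the AsK-RFF determinant, valid although the sampling error is non-Gaussian, shift-invariant and possibly exponentially small.

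## 1 Introduction

Random Fourier features (RFFs) [2] replace a shift-invariant kernel by an average of $M$ random plane waves. For positive definite kernels, the error is well understood both entrywise [3] and spectrally [4]. Signed measures carry the construction to symmetric indefinite kernels [5]. He, He, Liu and Huang [1] carried it to asymmetric kernels by sampling the Jordan components of a complex measure. For a fixed kernel and data of diameter $l$, their method, AsK-RFFs, reaches uniform error $\epsilon$ with $M=O(\epsilon^{-2}\log(l/\epsilon))$.

Asymmetric Gram matrices arise from directed graphs and transition probabilities, where eigenvalues govern long-time behaviour. Without symmetry, a small error need not produce a small change in the eigenvalues. Two of the three kernels in [1] provide a good test. They have the form $e^{\beta^\top\Delta}g(\Delta)$ with $g$ Gaussian, so their Gram matrices are similar to symmetric matrices, as in the model of Hatano and Nelson [7]. Exact Gram matrices of shifted kernels are studied in [6], but we know of no work on the eigenvalues of their random feature approximations.

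The closest results concern noisy Toeplitz matrices, whose instability is classical [8]; see the survey [15]. Basak, Paquette and Zeitouni [10, 11] proved that polynomially small noise moves the eigenvalues of a banded Toeplitz matrix to the range of its symbol. Vogel and Zeitouni [13] and O'Rourke and Wood [14] gave extensions. Sjöstrand and Vogel [12] treated non-banded symbols in one dimension, with independent Gaussian noise of size at least $e^{-N^{\delta}}$, $\delta<1$. Exponentially small perturbations are understood for special models, such as Jordan blocks [9] and nearest-neighbour chains with a boundary coupling [16].

The general theorems above require independent noise entries or an assumed bound on the least singular value, and they stop short of the exponential scale. On a lattice, the AsK-RFF error is itself a Toeplitz matrix with dependent, non-Gaussian diagonals. The transition we are looking for occurs at the exponential scale.

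In this paper, we take the $N$ lattice points of $L\Omega$, write $M=e^{(2\gamma+o(1))L}$, and prove the following above a polynomial number of features.

1) For the two kernels above, in every dimension, the eigenvalue distribution is recovered if and only if $\gamma\ge w:=\max_{x,y\in\Omega}\beta^\top(x-y)$ (Theorem 10).

2) For general rapidly decaying kernels and $\gamma=0$, the eigenvalues follow the symbol of the kernel on the infinite lattice (Theorem 9).

3) For $d=1$, an explicit formula gives the limit for every $\gamma$ (Theorem 12).

Section 2 fixes the setting. Section 3 proves the deterministic equivalent, and Section 4 derives the three results. Section 5 applies them to the kernels of [1], and Section 6 concludes. Three proofs are placed in the appendices.

## 2 Preliminaries

Throughout, $k:\mathbb R^d\to\mathbb R$ is continuous and neither even nor odd, and $e^{b|\Delta|}k(\Delta)$ is bounded for every $b>0$. We assume finite total mass:
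$$k(\Delta)=\int e^{\mathsf i\omega^\top\Delta}\mu(\omega)\,d\omega,\qquad \mu=\mu_R+\mathsf i\mu_I\in L^1(\mathbb R^d).$$
Then $\mu_R$ and $\mu_I$ are nonzero, bounded, Lipschitz and real-analytic.

Let $m_1,m_2,m_3$ be the masses of $\mu_R^+,\mu_R^-,\mu_I^+$. Draw independent frequencies $\omega_j,\zeta_j,\nu_j$ from these three measures, normalized. The AsK-RFF approximation [1] is
$$\tilde k(\Delta)=\frac1M\sum_{j=1}^M\left[m_1\cos(\omega_j^\top\Delta)-m_2\cos(\zeta_j^\top\Delta)-2m_3\sin(\nu_j^\top\Delta)\right],\tag{1}$$
where a term of zero mass is omitted. It is unbiased, and $\tilde k(0)=k(0)$.

Fix a convex body $\Omega=-\Omega$, and put $\mathcal X=L\Omega\cap\mathbb Z^d$ and $N=|\mathcal X|\asymp L^d$. Other lattice spacings are obtained by rescaling $k$. Limits are taken as $L\to\infty$, estimates are for large $L$, and constants $c,C>0$ do not depend on $L$ or $M$. The Gram matrices $K=[k(x-y)]$ and $\widetilde K=[\tilde k(x-y)]$ on $\mathcal X$ satisfy
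$$\mathbb E\|\widetilde K-K\|_F^2\le CN^2/M.\tag{2}$$

A matrix on $\mathcal X$ is *Toeplitz* if its entries depend only on $x-y$. With $d\theta$ the uniform probability measure on $\mathbb T^d$, write $T(f)_{xy}=\int f(\theta)e^{\mathsf i\theta^\top(x-y)}d\theta$. For $b\in\mathbb R^d$ and $z\in\mathbb C$, define
$$a_b(\theta)=\sum_{\Delta\in\mathbb Z^d}k(\Delta)e^{-(b+\mathsf i\theta)^\top\Delta},\qquad R_z(b)=\int\log|a_b-z|\,d\theta .$$
With $D_b=\operatorname{diag}(e^{b^\top x})$ we have $T(a_b)=D_b^{-1}KD_b$. Let $\rho_b$ be the law of $a_b(\theta)$, and let $\rho(A)$ be the empirical eigenvalue distribution of a matrix $A$.

**Definition 1 (Admissible numbers of features).** Fix $\kappa\ge1$ such that every trigonometric polynomial $q$ on $\mathbb T^d$ with at most $n$ terms satisfies
$$\min\left\{\int_{\mathbb R^d}\mu_R^2|q|^2,\ \int_{\mathbb R^d}\mu_I^2|q|^2\right\}\ge c\,n^{1-\kappa}\int|q|^2d\theta.\tag{3}$$
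We call $M=M(L)$ *admissible* if $M\ge N^\kappa\log^3N$.

**Remark 1.** Such a $\kappa$ exists. A nonzero real-analytic function is at most $t$ in modulus on a subset of $[-\pi,\pi]^d$ of measure $O(t^\alpha)$, for some $\alpha>0$. Since $\sup|q|^2\le n\int|q|^2d\theta$, the choice $t=cn^{-1/\alpha}$ gives $\kappa=1+2/\alpha$. If neither $\mu_R$ nor $\mu_I$ vanishes on a whole coset of $2\pi\mathbb Z^d$, the periodizations of their squares are bounded below, and $\kappa=1$ works.

We write $s_i(A)$ for the singular values in decreasing order and use three standard theorems.

**Theorem 1 (Mirsky [23]).** $\sum_i(s_i(A)-s_i(B))^2\le\|A-B\|_F^2$.

**Theorem 2 (Szegő, Avram and Parter; see [24]).** *Let $f$ be smooth on $\mathbb T^d$.*

(a) *The singular value distribution of $T(f)$ tends to the law of $|f|$. If $f$ is real, $\rho(T(f))$ tends to the law of $f$.*

(b) *If $d=1$ and $f$ has no zeros and winding number zero, its $n\times n$ Toeplitz matrices satisfy $n^{-1}\log|\det T_n(f)|\to\int\log|f|\,d\theta$.*

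Part (a) holds on our sets $\mathcal X$ by the usual moment computation, since only $o(N)$ points lie within a fixed distance of the boundary.

**Theorem 3 (Matrix Chernoff bound [25]).** *Let $\Sigma$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, with $\mathbb E\Sigma\succeq m$. Then $\Pr(\lambda_{\min}(\Sigma)\le m/2)\le ne^{-m/(8R)}$.*

For an $N\times N$ matrix $A$ and $t>0$, put $n(A,t)=\#\{i:s_i(A)\le t\}$ and
$$\Psi(A,t)=\sum_i\log\max\{s_i(A),t\}=\max_{0\le m\le N}\log\left(t^m\|\wedge^{N-m}A\|\right).\tag{4}$$
For $t\le t'$,
$$\Psi(A,t')-\Psi(A,t)=\int_t^{t'}n(A,u)\frac{du}u\le n(A,t')\log\frac{t'}t,\tag{5}$$
and Theorem 1 gives
$$|\Psi(A,t)-\Psi(B,t)|\le\frac{\sqrt N\|A-B\|_F}t,\qquad n(A,t)\le n(B,2t)+\frac{\|A-B\|_F^2}{t^2}.\tag{6}$$

The *potential* of a compactly supported measure $\rho$ is $z\mapsto\int\log|z-\lambda|\,\rho(d\lambda)$. Its values almost everywhere determine $\rho$ [27]. For probability measures with a common compact support, weak convergence implies convergence of potentials in $L^1_{\rm loc}$. The potential of $\rho_b$ is $R_z(b)$. We write $dz$ for area measure.

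## 3 Methods

We will show that sampling changes the determinant as if every singular value of $K-z$ below $M^{-1/2}$ were raised to $M^{-1/2}$. First we bound the number of small singular values.

**Proposition 4 (Small singular values).**

(a) *For $0<t\le2$, $\int_{\mathbb C}n(K-z,t)\,dz\le CN(t^2+L^{-1}t^{-2})$.*

(b) *For almost every $z$ there is $C_z$ such that $n(K-z,N^{-3})\le C_zN/L$ for all large $L$.*

The proof is in Appendix A. Next, a Toeplitz matrix slightly smaller than the sampling error can be added to $\widetilde K$ almost without changing its law.

**Proposition 5 (Approximate translation invariance).** *There is $C_0\ge3$ with the following property. Let $M$ be admissible, and let $E$ be a real Toeplitz matrix with zero diagonal and entries at most $N^{-C_0}M^{-1/2}$ in modulus. Then the total variation distance between the laws of $\widetilde K$ and $\widetilde K+E$ tends to zero, uniformly in $E$.*

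The proof, in Appendix B, integrates by parts in the frequencies, in the manner of Malliavin calculus [20].

We may therefore insert Toeplitz noise of our own choice. Such noise suffices because Toeplitz matrices on $\mathcal X$ become complex symmetric in a Fourier frame. Rump [17] used this kind of symmetry for structured pseudospectra, and Sjöstrand [18] used it for random potentials. The entry bound in the next proof is due to Mehrmann and Poloni [19].

**Lemma 6 (Principal minors).** *Let $B=B^\top$ be a complex $Q\times Q$ matrix with at most $r$ singular values above $1/(2Q)$. Let $I$ maximize the modulus of the principal minor $\det B_I$, where $\det B_\varnothing=1$. Then $|I|\le r$ and*
$$\prod_i\max\{1,s_i(B)\}\le2(2Q)^{3r}|\det B_I|.$$

*Proof.* Let $J$ be the complement of $I$, and consider the symmetric matrix
$$B'=\begin{pmatrix}-B_I^{-1}&B_I^{-1}B_{IJ}\\ B_{JI}B_I^{-1}&B_J-B_{JI}B_I^{-1}B_{IJ}\end{pmatrix}.$$
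Tucker's formula [26] states that $|\det B'_H|=|\det B_{I\triangle H}|/|\det B_I|$ for every index set $H$. This ratio is at most 1. Taking $|H|=1,2$ and using symmetry, all entries of $B'$ have modulus at most $\sqrt2$. Hence $\|B'\|\le\sqrt2Q$. In particular $\|B_I^{-1}\|<2Q$, which forces $|I|\le r$.

The matrices $B$ and $B'$ agree on $\{x:x_I=0,\ B_{IJ}x_J=0\}$, a subspace of codimension at most $2r$. So $B'$ has at most $3r$ singular values above $1/(2Q)$, and
$$\det(1+B'^*B')\le e^{1/4}(2Q)^{6r}.$$

If $y=Bx$, then $B'(y_I,x_J)=(-x_I,y_J)$. Thus the map $Vx=(y_I,x_J)$ satisfies $1+B^*B=V^*(1+B'^*B')V$. Since $\det V=\det B_I$, taking determinants proves the lemma. ∎

Choose an odd integer $n_0\asymp L$ larger than the diameter of $\mathcal X$. Let $\Theta=(2\pi/n_0)\mathbb Z_{n_0}^d$ and $Q=|\Theta|\asymp N$. The matrix $F=Q^{-1/2}[e^{\mathsf i\theta^\top x}]_{x\in\mathcal X,\theta\in\Theta}$ satisfies $FF^*=1$. For each nonzero pair $\pm\theta$ put $\xi_{\pm\theta}=(u_\theta\pm\mathsf iv_\theta)/2$, where all $u_\theta$, $v_\theta$ and $\xi_0$ are independent and uniform on $[-1,1]$. Then
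$$G=F\operatorname{diag}(\xi)F^*$$
is real and Toeplitz, with $\|G\|\le1$.

**Proposition 7 (Regularization by Toeplitz noise).** *For every invertible complex Toeplitz matrix $A$ on $\mathcal X$ and every $\tau>0$,*
$$\mathbb E\,\big|\log|\det(A+\tau G)|-\Psi(A,\tau)\big|\le C\big(1+n(A,8Q^2\tau)\big)\log N.$$

*Proof.* Put $r=n(A,8Q^2\tau)$, $\lambda=4Q\tau$ and $B=\lambda F^*A^{-1}F$. The reflection $\mathcal J:x\mapsto-x$ satisfies $\mathcal JA\mathcal J=A^\top$ and $\mathcal JF=\overline F$, so $B=B^\top$. The nonzero singular values of $B$ are $\lambda/s_i(A)$. Lemma 6 therefore applies, and its set $I$ satisfies $|I|\le r$ and
$$\log|\det A\det B_I|\ge\Psi(A,\lambda)-C(1+r)\log N.$$

Expand
$$\det(A+\tau G)=\det A\sum_{H\subset\Theta}\det B_H\prod_{\theta\in H}\frac{\xi_\theta}{4Q},$$
and condition on the $\xi_\theta$ with $\theta\notin I\cup(-I)$. By maximality of $I$, the coefficient of $\prod_{\theta\in I}\xi_\theta$ in the sum has modulus at least
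$$(4Q)^{-|I|}|\det B_I|\left(2-\left(1+\tfrac1{4Q}\right)^Q\right)\ge\tfrac12(4Q)^{-r}|\det B_I|.$$

The sum is now a polynomial in at most $2r$ independent uniform real variables, of degree at most two in each. Passing to these variables changes its largest coefficient by a factor of at most $C^r$. For $u$ uniform on $[-1,1]$ and $\zeta\in\mathbb C$, we have $\mathbb E\log|u-\zeta|\ge\log(1+|\zeta|)-C$. By factoring, a polynomial $p$ of degree at most two has $\mathbb E\log|p(u)|\ge\log\max|\text{coefficient}|-C$. Applying this one variable at a time gives
$$\mathbb E\log|\det(A+\tau G)|\ge\Psi(A,\lambda)-C(1+r)\log N.$$

In the other direction, every realization satisfies
$$\log|\det(A+\tau G)|\le\sum_i\log(s_i(A)+\tau)\le\Psi(A,\lambda)+1.$$
Finally, (5) allows us to replace $\lambda$ by $\tau$. ∎

Define
$$U_L(z)=\frac1N\Psi(K-z,M^{-1/2}).$$
By (4), $U_L$ is subharmonic. It equals the potential of $\rho(K)$ for $|z|\ge\|K\|+1$, and $\|K\|\le C$. Hence $U_L$ is the potential of a probability measure $\Pi_L$ supported in a fixed disc.

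**Theorem 8 (Deterministic equivalent).** *If $M$ is admissible, then $\int\varphi\,d\rho(\widetilde K)-\int\varphi\,d\Pi_L\to0$ in probability for every bounded continuous $\varphi$.*

*Proof.* Let $z$ be uniform on an arbitrary fixed disc, with $z,G,\widetilde K$ independent. We first show that
$$N^{-1}\log|\det(\widetilde K-z)|-U_L(z)\to0\quad\text{in probability}.\tag{7}$$

Put $\tau=N^{-C_0}M^{-1/2}$, and let $G_0$ be the common diagonal entry of $G$. By Proposition 5, applied conditionally on $G$, the pairs
$$(\widetilde K,\ z)\quad\text{and}\quad(\widetilde K+\tau(G-G_0),\ z-\tau G_0)$$
have total variation distance $o(1)$. Also $|U_L(z-\tau G_0)-U_L(z)|\le N^{-C_0}$ by (6). It is therefore enough to prove (7) with $A+\tau G$ in place of $A:=\widetilde K-z$. Note that $A$ is almost surely invertible.

Put $t=\log^{-3/4}N$ and $\eta=(N/M)^{1/2}\log^{3/4}N$. Then $\tau\le M^{-1/2}\le\eta\le t$, $8Q^2\tau\le t$ and $\log(\eta/\tau)\le C\log N$. Proposition 4(a), (2) and (6) give
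$$\mathbb E\,n(K-z,t)+\mathbb E\,n(A,t)\le CN\log^{-3/2}N.$$
Consider the five quantities
$$\log|\det(A+\tau G)|,\quad\Psi(A,\tau),\quad\Psi(A,\eta),\quad\Psi(K-z,\eta),\quad\Psi(K-z,M^{-1/2}).$$
The first, second and fourth consecutive differences have expected modulus $O(N\log^{-1/2}N)$, by Proposition 7 and (5). The third has expected modulus $O(N\log^{-3/4}N)$, by (2) and (6). This proves (7).

On the disc, $\log|\lambda-\cdot|$ has $L^2$ norm at most $C(1+|\lambda|)$. The eigenvalues of $\widetilde K$ satisfy $\mathbb E\sum|\lambda_i|^2\le\mathbb E\|\widetilde K\|_F^2\le CN$. Thus both terms in (7) have bounded second moments, and (7) holds in $L^1$. Integrating against the Laplacian of $\varphi$ proves the theorem for $\varphi\in C_c^\infty$. The common compact support of the $\Pi_L$ gives the general case. ∎

## 4 Limiting Spectra

In this section $M$ is admissible, and
$$\frac{\log M}{2L}\to\gamma\in[0,\infty].$$
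Convergence of $\rho(\widetilde K)$ means weak convergence in probability. By Theorem 8, it suffices to find the limit of $U_L$ almost everywhere, or locally in measure.

**Theorem 9 (Subexponentially many features).** *If $\gamma=0$, then $\rho(\widetilde K)\to\rho_0$.*

*Proof.* For fixed $\delta\in(0,1)$, Theorem 2(a) gives
$$N^{-1}\Psi(K-z,\delta)\to\int\log\max\{|a_0-z|,\delta\}\,d\theta.$$
The right side decreases to $R_z(0)$ as $\delta\downarrow0$. By (5), the left side exceeds $U_L(z)$ by
$$\frac1N\int_{M^{-1/2}}^\delta n(K-z,t)\frac{dt}t.$$
We split this integral into three ranges.

- The range $t\le N^{-3}$ contributes at most $C_zL^{-1}\log M\to0$ for almost every $z$, by Proposition 4(b).
- The range $N^{-3}\le t\le L^{-1/4}$ contributes $O(L^{-1/2}\log N)$ in $L^1(dz)$, by Proposition 4(a) at $t=L^{-1/4}$.
- The remaining range contributes $O(\delta^2+L^{-1/2})$ in $L^1(dz)$, again by Proposition 4(a).

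Hence $U_L(z)\to R_z(0)$ locally in measure. ∎

We call $k$ *tilted* if $k(\Delta)=e^{\beta^\top\Delta}g(\Delta)$, with $\beta\ne0$ and $g$ even and positive. Then $S=D_\beta^{-1}KD_\beta=[g(x-y)]$ is real symmetric. So $K$ has real eigenvalues, and $\rho(K)\to\rho_\beta$.

**Theorem 10 (Sharp threshold).** *Let $k$ be tilted, and put $w=\max_{x,y\in\Omega}\beta^\top(x-y)$.*

(a) *If $\gamma\ge w$, then $\rho(\widetilde K)\to\rho_\beta$.*

(b) *If $\gamma<w$, there is $c>0$ such that, with probability tending to one, at least $cN$ eigenvalues of $\widetilde K$ satisfy $|\operatorname{Im}\lambda|\ge c$.*

For (b) we need $K-z$ to have of order $L^{d-1}$ singular values far below $M^{-1/2}$, on average over $z$. We obtain them from waves that cross the data set. The following lemma is proved in Appendix C.

**Lemma 11 (Transport).** *Let $k$ be tilted. Let $B_\pm$ be closed balls of equal radius in the interior of $\Omega$, and let $P_\pm$ be the coordinate projections onto $LB_\pm\cap\mathbb Z^d$. There are $t_0,c>0$ such that $P_+e^{\mathsf it_0LS}P_-$ has at least $cN$ singular values above $c$.*

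*Proof of Theorem 10.* (a) For non-real $z$, the similarity to $S$ gives $s_i(K-z)\ge e^{-wL}|\operatorname{Im}z|$. Since $M^{-1/2}\le N^{-3}$, Proposition 4(b) gives, for almost every $z$,
$$0\le U_L(z)-\frac1N\log|\det(K-z)|\le\frac{C_z}L\log_+\frac{e^{wL}M^{-1/2}}{|\operatorname{Im}z|}\to0.$$
Thus $U_L(z)\to R_z(\beta)$ almost everywhere.

(b) Choose $\delta>0$ and balls as in Lemma 11 such that $\beta^\top(x-y)\ge\gamma+3\delta$ for $x\in B_+$ and $y\in B_-$. Then $P_+P_-=0$. For non-real $z$ put
$$Y(z)=P_+(S-z)^{-1}P_-=P_+D_\beta^{-1}\,(K-z)^{-1}\,D_\beta P_-.$$
The outer factors satisfy $\|P_+D_\beta^{-1}\|\,\|D_\beta P_-\|\le e^{-(\gamma+3\delta)L}$. With $\eta=e^{-(\gamma+\delta)L}$ and $R_0=2\sup_L\|K\|+1$, this has two consequences:

- $Y(z)$ is within $e^{-2\delta L}$, in operator norm, of a matrix of rank at most $n(K-z,\eta)$.
- For $|z|\ge R_0$, the Neumann series and $P_+P_-=0$ give $\|Y(z)\|\le Ce^{-3\delta L}|z|^{-2}$.

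Let $t=t_0L$, and take $z_0$ in the rectangle
$$0\le\operatorname{Re}z_0<2\pi/t,\qquad-\delta/t_0\le\operatorname{Im}z_0\le-\delta/(2t_0).$$
Put $z_j=z_0+2\pi j/t$ and $q=e^{-\mathsf itz_0}$, so that $e^{-\delta L}\le|q|\le e^{-\delta L/2}$. The partial fraction expansion of the cotangent, summed symmetrically, reads
$$\frac1{1-qe^{\mathsf itx}}=\frac12+\frac{\mathsf i}t\sum_{j\in\mathbb Z}\frac1{x-z_j}.$$
Substitute $S$ for $x$, multiply by $P_+$ and $P_-$ on the two sides, and expand the geometric series. This yields
$$P_+e^{\mathsf itS}P_-=\frac{\mathsf i}{tq}\sum_jY(z_j)+O(|q|).$$

There are $O(t)$ indices with $|z_j|<R_0$, and the others have $\sum|z_j|^{-2}=O(t)$. So the right side is within $O(e^{-\delta L/2})$ of a matrix of rank at most $\sum_jn(K-z_j,\eta)$. By Lemma 11 this sum is at least $cN$. Integrating over $z_0$, we obtain
$$\int_{\mathbb C}n(K-z,\eta)\,dz\ge cN/L.$$
Since $\log(M^{-1/2}/\eta)\ge\delta L/2$, it follows that
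$$\int_{|z|\le R_0}\left(U_L(z)-\frac1N\log|\det(K-z)|\right)dz\ge c.\tag{8}$$

Let $\Pi$ be a weak limit point of $\Pi_L$. Its potential agrees with that of $\rho_\beta$ for $|z|>R_0$. If $\Pi$ were supported on $\mathbb R$, both potentials would be harmonic on the connected set $\mathbb C\setminus[-R_0,R_0]$. They would then agree there, contradicting (8).

So every limit point charges $\mathbb C\setminus\mathbb R$. By compactness, there is $c>0$ with $\Pi_L\{|\operatorname{Im}z|>2c\}>2c$ for all large $L$. Theorem 8 completes the proof. ∎

In one dimension we can describe the whole transition, for every kernel of Section 2. Minimizing $R_z$ over all real $b$ describes the unperturbed spectrum of a banded Toeplitz matrix [21, 22]. The effect of a finite number of features is to restrict the range of $b$.

**Theorem 12 (All exponential rates).** *Let $d=1$, $\Omega=[-\frac12,\frac12]$ and $0<\gamma<\infty$. Then $\rho(\widetilde K)$ converges to the probability measure whose potential is, almost everywhere,*
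$$\min_{|b|\le\gamma}R_z(b).$$
*If $k$ is tilted, this measure is $\rho_b$ with $b=\operatorname{sign}(\beta)\min\{\gamma,|\beta|\}$.*

*Proof.* Here $N=L+O(1)$.

*Upper bound.* Let $V$ be the unitary polar factor of $K-z$, and let $|b|<\gamma$. Then
$$e^{NU_L(z)}\le|\det(K-z+M^{-1/2}V)|=|\det(T(a_b)-z+M^{-1/2}D_b^{-1}VD_b)|.$$
The last perturbation has norm at most $e^{|b|L}M^{-1/2}\to0$. Theorem 2(a) gives $\limsup U_L(z)\le\int\log(|a_b-z|+\delta)\,d\theta$ for every $\delta>0$. Hence $\limsup U_L(z)\le R_z(b)$.

*Lower bound.* As in [11], we use a shifted minor. The function $f(\zeta)=\sum_\Delta k(\Delta)\zeta^{-\Delta}$ is holomorphic on $\mathbb C\setminus\{0\}$, and $a_b(\theta)=f(e^{b+\mathsf i\theta})$. Suppose $f\not\equiv z$. By Jensen's formula, $R_z$ is convex and piecewise affine. Its slope $m$ at a regular point $b$ is the winding number of $a_b-z$.

Let $n=N-|m|$. The $n\times n$ matrix $[(k-z\mathbf 1_{\{0\}})(x-y-m)]$ is a submatrix of $K-z$. Its determinant is $e^{-bmn}\det T_n(e^{-\mathsf im\theta}(a_b-z))$. Theorem 2(b) and (4) give
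$$\liminf U_L(z)\ge R_z(b)-bm-\gamma|m|=\min_{|b'|\le\gamma}\left[R_z(b)+m(b'-b)\right].$$
If $R_z$ has a flat piece in $[-\gamma,\gamma]$, choose $b$ there. If it is strictly monotone, choose $b$ in the piece next to the minimizing endpoint. In both cases the two bounds match.

*The remaining case.* Otherwise the slope jumps from a negative to a positive value. We show that this happens only for a null set of $z$. Here $f$ is nonconstant, so $f(\zeta)=f_1(\zeta^p)$, where the exponents of $f_1$ have greatest common divisor 1. All slopes are multiples of $p$, so the jump is at least $2p$. Thus $f_1-z$ has two zeros of equal modulus.

Outside the countable set of critical values, these zeros are distinct values $\zeta_1(z),\zeta_2(z)$ of local inverses of $f_1$. Countably many pairs of local inverses cover all cases. The ratio $\zeta_1/\zeta_2$ cannot be a constant $c'\ne1$, since $f_1(c'\zeta)\equiv f_1(\zeta)$ forces $c'=1$. Being nonconstant and holomorphic, it has modulus one only on a null set.

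Finally, a tilted kernel has $a_{\beta+u}(\theta)=a_{\beta-u}(-\theta)$. So the convex function $R_z$ is symmetric about $\beta$, and its minimum on $[-\gamma,\gamma]$ is attained at the point nearest to $\beta$. ∎

## 5 Computational Aspects

All three kernels of [1] satisfy the assumptions of Section 2.

- **Shift-Gaussian kernels**, $\exp(-|\Delta+r|^2/2\sigma^2)$, are tilted with $\beta=-r/\sigma^2$. If $L\Omega$ is a ball of diameter $l$, the threshold of Theorem 10 is $\log M\sim2|r|l/\sigma^2$. For $d=1$ and $\gamma<|\beta|$, the computed eigenvalues follow the symbol of the same kernel with its tilt reduced from $|\beta|$ to $|\beta|-\gamma$.
- **Cosh-Gaussian kernels**, $\exp(-|\Delta|^2/2\sigma^2+\beta^\top\Delta)$, are constant multiples of the previous ones. The threshold on a ball is $\log M\sim2|\beta|l$.
- **Sinh-Gaussian kernels**, $\exp(-|\Delta|^2/2\sigma^2)(1+\sinh\beta^\top\Delta)$, are not tilted. Theorems 9 and 12 apply to them.

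In each case $\mu_R$ and $\mu_I$ are Gaussians multiplied by a constant, by $\cos(\sigma^2\beta^\top\omega)$ or by $\sin(\sigma^2\beta^\top\omega)$. By Remark 1, every $M\ge N\log^3N$ is admissible when $2\sigma^2\beta\notin\mathbb Z^d$.

For the first two kernels, three notions of accuracy thus have very different costs. Fixed entrywise accuracy takes $O(\log L)$ features [1]. The singular value distribution is correct once $M/L^d\to\infty$, by (2) and Theorem 1. Among admissible $M$, the eigenvalue distribution requires $e^{(2w-o(1))L}$ features.

**Remark 2.** When the tilt is known, one can avoid this cost by moving it into the features. Approximate the Gaussian matrix $S$ by ordinary RFFs, obtaining a symmetric $\widetilde S$, and use $D_\beta\widetilde SD_\beta^{-1}$. This estimator of $K$ is unbiased, and by the Hoffman–Wielandt inequality its eigenvalue distribution is correct once $M/N\to\infty$. The exponential cost then reappears in the entries, whose largest variance is $e^{(2w+o(1))L}/M$.

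## 6 Conclusion

We determined the exponential rate of features at which AsK-RFFs begin to reproduce the eigenvalue distribution of a tilted kernel. We also identified the distribution they produce at subexponential rates, and at every rate in one dimension. The analysis assumes lattice data in a symmetric convex body, exact total masses and an admissible $M$. It leaves open the case of scattered data, and the form of the limit for $d\ge2$ and $0<\gamma<w$.

## Appendix A Proof of Proposition 4

Extend vectors on $\mathcal X$ by zero, write $\hat v(\theta)=\sum_xv_xe^{-\mathsf i\theta^\top x}$, and put $Hv=\mathbf 1_{\mathcal X^c}(k*v)$. Then
$$(a_0-z)\hat v=\widehat{(K-z)v}+\widehat{Hv},\tag{9}$$
and the two terms on the right are orthogonal.

Every coordinate line meets $\mathcal X$ in an interval, so $|(\mathcal X+\Delta)\setminus\mathcal X|\le C|\Delta|L^{d-1}$. Therefore
$$\sum_{x\in\mathcal X,\ y\notin\mathcal X}|k(y-x)|\le CN/L,\qquad\|H\|_F^2\le CN/L.\tag{10}$$

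(a) Let $v_1,\dots,v_n$ be orthonormal right singular vectors of $K-z$ for the singular values at most $t$. The function $\phi=\sum|\hat v_i|^2$ satisfies $\phi\le N$ and $\int\phi\,d\theta=n$. By (9), $\int|a_0-z|^2\phi\,d\theta\le nt^2+\|H\|_F^2$. Hence
$$n\le N\int\mathbf 1_{\{|a_0-z|\le2t\}}d\theta+\frac n4+\frac{CN}{Lt^2}.$$
Integrate over $|z|\le\|K\|+2$. Outside this disc $n=0$.

(b) For almost every $z$, $\Lambda=\int|a_0-z|^{-1}d\theta$ is finite. Let $\Gamma$ be convolution with the Fourier coefficients of $(a_0-z)^{-1}$, so that $\|\Gamma u\|_\infty\le\Lambda\|u\|_1$.

Define a nonnegative diagonal operator $W$ on $\ell^2(\mathbb Z^d)$ by
$$W_{xx}^2=\sum_{y\notin\mathcal X}|k(y-x)|\quad(x\in\mathcal X),\qquad W_{yy}^2=\sum_{x\in\mathcal X}|k(y-x)|\quad(y\notin\mathcal X).$$
By (10), $\|W\|_F^2\le CN/L$. By Cauchy–Schwarz, $H=WH_0W$ with $\|H_0\|\le1$. With $e_\theta=(e^{\mathsf i\theta^\top x})_x$ we have
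$$W\Gamma W=\int(a_0-z)^{-1}(We_\theta)(We_\theta)^*\,d\theta.$$
Thus $X=W\Gamma WH_0$ has trace norm at most $\Lambda\|W\|_F^2$. In particular, $\|Xu\|\le\|u\|/2$ on a subspace of codimension at most $2\Lambda\|W\|_F^2$.

Suppose $n(K-z,N^{-3})$ exceeds this codimension. Then there is a unit vector $v$ on $\mathcal X$ such that $\|XWv\|\le\|Wv\|/2$ and $e=(K-z)v$ has norm at most $N^{-3}$. By (9), $v=\Gamma e+\Gamma WH_0Wv$. Multiplying by $W$ gives
$$\|Wv\|\le2\|W\Gamma e\|\le2\Lambda\|W\|_F\|e\|_1.$$
Consequently
$$N^{-1/2}\le\|v\|_\infty\le\Lambda\left(\|e\|_1+\|W\|_F\|Wv\|\right)\le\Lambda\left(1+2\Lambda\|W\|_F^2\right)N^{-5/2}.$$
This is false for large $L$. ∎

## Appendix B Proof of Proposition 5

Let $\mathcal D=(\mathcal X-\mathcal X)\setminus\{0\}$, so that $|\mathcal D|\le CN$, and let $h\in\mathbb R^{\mathcal D}$ list the diagonals of $E$. Relabel all the frequencies in (1), at most $3M$ of them, as $\omega_j$. Their densities $p_j$ are bounded and Lipschitz. Write
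$$Y=M\tilde k|_{\mathcal D}=\sum_jf_j(\omega_j),\qquad\Sigma=\sum_jp_j(\omega_j)f_j'(\omega_j)f_j'(\omega_j)^\top,$$
where $f_j'$ is the $|\mathcal D|\times d$ Jacobian. We must compare the laws of $Y$ and $Y+Mh$.

*Nondegeneracy.* For $u\in\mathbb R^{\mathcal D}$, put $q(\omega)=\sum u_\Delta e^{\mathsf i\omega^\top\Delta}$ and $|u|_*^2=\sum|\Delta|^2u_\Delta^2\ge|u|^2$. Since $\mu_I$ is odd and $|\nabla\operatorname{Im}q|^2$ is even, (3) gives
$$u^\top(\mathbb E\Sigma)u=M\int\left(\mu_R^2|\nabla\operatorname{Re}q|^2+2\mu_I^2|\nabla\operatorname{Im}q|^2\right)\ge c_1MN^{1-\kappa}|u|_*^2.$$
Each summand of $u^\top\Sigma u$ is at most $C\sup|\nabla q|^2\le CN|u|_*^2$. Put $\lambda_0=c_1MN^{1-\kappa}/4$. Theorem 3, applied in the norm $|\cdot|_*$, gives
$$\Pr(\lambda_{\min}(\Sigma)<2\lambda_0)\le CNe^{-cM/N^\kappa}\to0.$$

*Integration by parts.* Let $\chi$ be the function of $\lambda_{\min}(\Sigma)$ that equals 0 below $\lambda_0$, equals 1 above $2\lambda_0$, and is affine in between. Put $v=\chi\Sigma^{-1}Mh$, with $v=0$ where $\chi=0$. The matrix $\Sigma$ is $N^C$-Lipschitz in each frequency. Hence $v$ is Lipschitz, with
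$$|v|\le N^C\|h\|_\infty,\qquad\|\partial_{\omega_j}v\|\le N^CM|h|/\lambda_0^2\le N^{C'}\|h\|_\infty/M.$$

Let $\Phi\in C_c^1(\mathbb R^{\mathcal D})$ satisfy $|\Phi|\le1$, and write $\Phi_t=\Phi(Y+tMh)$. Since $\Sigma v=\chi Mh$,
$$\frac d{dt}\mathbb E[\chi\Phi_t]=\sum_j\mathbb E\left[p_j\langle\nabla_{\omega_j}\Phi_t,f_j'^\top v\rangle\right]=-\mathbb E\left[\Phi_t\sum_j\left(\langle Z_j,v\rangle+p_j\operatorname{tr}(f_j'^\top\partial_{\omega_j}v)\right)\right],$$
where, with the divergence taken row by row,
$$Z_j=p_j^{-1}\operatorname{div}(p_j^2f_j')=2f_j'\nabla p_j+p_j\operatorname{div}f_j'.$$
There are no boundary terms, because $p_j^2\in W^{1,1}(\mathbb R^d)$. For the same reason $\mathbb EZ_j=0$.

The $Z_j$ are independent and bounded by $N^C$, so $\mathbb E|\sum_jZ_j|\le N^C\sqrt{3M}$. The derivative above is therefore at most $N^{C_2}\sqrt M\|h\|_\infty$ in modulus, for some constant $C_2$. Integrating over $t\in[0,1]$ gives
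$$|\mathbb E\Phi(Y+Mh)-\mathbb E\Phi(Y)|\le2\Pr(\chi\ne1)+N^{C_2}\sqrt M\|h\|_\infty.$$
Take the supremum over $\Phi$ and choose $C_0=\max\{3,C_2+1\}$. ∎

## Appendix C Proof of Lemma 11

Let $B_\pm$ have centres $x_\pm$ and radius $2r$. The symbol $\alpha=a_\beta$ of $S$ is real and even. Its Hessian at zero is $-\sum g(\Delta)\Delta\Delta^\top$, which is negative definite. So the image of $\nabla\alpha$ contains a neighbourhood of zero. For large $t_0$, there is then a nonempty open set $\mathcal O\subset\mathbb T^d$ on which $|t_0\nabla\alpha+x_+-x_-|<r/2$.

Let $\ell=L^{2/3}$, and let $\psi\neq0$ be real, smooth and supported in the unit ball. Define wave packets
$$u_t^{y,\theta}(x)=e^{\mathsf it\alpha(\theta)+\mathsf i\theta^\top x}\,\psi\left(\frac{x-y+t\nabla\alpha(\theta)}\ell\right).$$
Their squared norms are of order $\ell^d$.

Take $\theta\in\mathcal O$ and $y\in\mathbb Z^d$ with $|y-Lx_-|\le rL$. The packet is supported in $LB_-$ at time 0 and in $LB_+$ at time $t_0L$. By convexity, it stays in $L\Omega$ in between. Expanding $\psi$ to first order inside the convolution with $g$ gives
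$$\|(\partial_t-\mathsf iS)u_t^{y,\theta}\|\le C\ell^{d/2-2}\sum_\Delta g(\Delta)|\Delta|^2.$$
Since $e^{\mathsf itS}$ is unitary, Duhamel's formula yields
$$\|e^{\mathsf it_0LS}u_0^{y,\theta}-u_{t_0L}^{y,\theta}\|\le CL^{-1/3}\ell^{d/2}.$$
Thus $X=P_+e^{\mathsf it_0LS}P_-$ satisfies $\|Xu_0^{y,\theta}\|^2\ge c\ell^d$ for all these $(y,\theta)$.

On $\ell^2(\mathbb Z^d)$, the operator $\sum_{y\in\mathbb Z^d}\int u_0^{y,\theta}(u_0^{y,\theta})^*d\theta$ is the scalar $\sum_y\psi(y/\ell)^2\le C\ell^d$. Summing over the chosen $y$ and integrating over $\mathcal O$ therefore gives $\|X\|_F^2\ge cN$. As $\|X\|\le1$, the lemma follows. ∎
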